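\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Ns}{\mathbb{N}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Zs}{\mathbb{Z}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\ee}{\mathrm{e}}
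\newcommand{\ii}{\mathrm{i}}

\title{Maximum Entropy Priors for Kronecker Networks\\ with Heterogeneous Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zorzi (2022) derived the maximum entropy prior for a dynamic network whose topology is a Kronecker product of two graphs and whose impulse responses all share one kernel. We solve the problem for any number of factors, with a separate kernel for each edge of each factor. The finite-horizon solutions then need not be marginals of one process. For a class that contains the stable spline, TC and DC kernels with arbitrary decay rates, we prove that they nevertheless converge, for all values of the constraints, to a stable Gaussian prior of maximal entropy rate. When the decay rates are distinct, its hyperparameters have a closed form, and every prior with a single shared kernel loses an amount of entropy quadratic in the horizon. The trace class hypothesis in the convergence theorem is sharp.
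\end{abstract}

\section{Introduction}

A dynamic network describes which components of a multivariate process are needed to predict the others \citep{granger}. Kernel-based methods estimate it by placing a Gaussian prior on the impulse responses of the predictor \citep{pdn,col,cp}. Knowledge about the topology and the dynamics must then be turned into a kernel, and the maximum entropy principle is a systematic way to do so.

\citet{zorzi} carried this out for Kronecker networks \citep{leskovec}, whose adjacency matrix is $E_1\otimes E_2$. For each position in $E_1$ or $E_2$, he bounded the expected squared norm of the impulse responses associated with that position, using one kernel $P$ in all the norms. His main result (Theorem 5 there) says that the maximum entropy prior on finitely many lags makes the impulse responses independent and Gaussian, with kernels
\begin{equation}\label{zk}
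\frac{\lambda_a\gamma_b}{\lambda_a+\gamma_b}\,P,
\end{equation}
where $a$ and $b$ are positions in $E_1$ and $E_2$. The prior on infinite impulse responses follows from Kolmogorov's extension theorem.

The Kronecker structure constrains only the topology, so the edges may have very different dynamics. The prior \eqref{zk} cannot express this: all edges have the same decay rate and frequency content. Separate decay rates are already used for networks without Kronecker structure \citep{everitt}, and it is natural to give each constraint its own kernel. Each impulse response is then constrained in several different norms. As a consequence, the solutions on different horizons are inconsistent, Kolmogorov's theorem does not apply, and the solutions may even oscillate as the horizon grows.

The closest earlier works do not address this difficulty. \citet{zc17}, who used the same construction for sparse plus low rank networks, rely on Kolmogorov's theorem. \citet{carli} and \citet{chen} give maximum entropy interpretations of kernels for a single impulse response. \citet{prando} combine a stability constraint with Hankel constraints and obtain a sum of inverse kernels, at a fixed truncation length. More recently, \citet{pb} characterized the kernels that are covariances of some stable, possibly non-Gaussian, prior. To our knowledge, no infinite-horizon theorem is available for overlapping constraints with different kernels.

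This paper proves one (Theorem~\ref{main}). It allows any number of factors, including repeated ones. Each constraint has its own envelope $t^{\alpha}\ee^{-\beta t}$, spectral density and trace class perturbation. For all values of the constraints, the finite-horizon priors and the resulting estimates converge. The limit is stable, has Kronecker support and maximizes the entropy rate, and its hyperparameters minimize an explicit finite-dimensional convex function. The setting of \citet{zorzi}, with arbitrary $P$, is a special case, for which we also determine exactly which constraints are binding.

The main obstacle is that the convex function may have a continuum of minimizers, which give different priors. We deal with it by expanding the dual function up to an $o(1)$ error and using o-minimality. The expansion adapts the treatment of Toeplitz determinants through corner corrections and Banach algebras of matrix sequences \citep{widom,bs,ehrhardt}; first-order results for slowly varying diagonals are in \citet{bm}. The second idea comes from convergence proofs for central paths \citep{gp,hkr}.

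Section~\ref{s:model} describes the models and Section~\ref{s:problem} states the problem. Section~\ref{s:me} contains the main theorem. Section~\ref{s:hyper} computes the hyperparameters and compares the prior with \eqref{zk}. Section~\ref{s:ex} gives examples, and Section~\ref{s:concl} concludes.

\subsection*{Notation}
We write $\Ns=\{1,2,\dots\}$. For an infinite matrix $X$, $X_T$ is its leading $T\times T$ block and $X_T^{-1}$ is the inverse of that block. A superscript $(T)$ marks any other dependence on $T$. Finite vectors and matrices are padded with zeros when they are compared with infinite ones. The operator norm is $\|X\|$, the trace norm is $\|X\|_*$, and $|\mu|$ is the maximum norm of a vector. The reproducing kernel Hilbert space of $K$ is $\Hc_K$, with norm $\|\cdot\|_{K^{-1}}$. Differential entropy is denoted by $\HH$, and $\int f$ stands for $(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$.

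\section{Kronecker Models}\label{s:model}

Let $y$ be the output of
\begin{equation}\label{model}
y(t)=G(z)y(t)+F(z)u(t)+\nu(t),
\end{equation}
where $u$ is the input, $\nu$ is white Gaussian noise with covariance $\Sigma>0$, and $G,F$ are strictly causal and BIBO stable. The nonzero entries of $G$ and $F$ are the edges of the Granger causality graph. We suppose that
\begin{equation}\label{supp}
\operatorname{supp}G=E_1\otimes\cdots\otimes E_d,\qquad
\operatorname{supp}F=A_1\otimes\cdots\otimes A_d
\end{equation}
for some nonzero binary matrices $E_r$ and $A_r$.

A \emph{label} is a position in one of the factors $E_r$. Let $\Ac_r$ be the set of labels of $E_r$, and let $\Ac=\bigcup_r\Ac_r$. In an \emph{ordinary} network the sets $\Ac_r$ are disjoint. In a \emph{hierarchical} network $E_1=\dots=E_d$, and we take $\Ac_1=\dots=\Ac_d$. The entries of $G$, or candidate edges, are indexed by
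\[
e=(e_1,\dots,e_d)\in\Ec:=\Ac_1\times\cdots\times\Ac_d .
\]
The impulse response of $e$ is $g_e\in\ell_1(\Ns)$. We put $n_{ea}=|\{r:e_r=a\}|$ and write $a\in e$ if $n_{ea}\ge1$. Condition \eqref{supp} says that $g_e\ne0$ exactly when all the labels of $e$ carry a one.

\subsection{Motivating examples}
In a spatio-temporal model, $E_1$ may relate sites and $E_2$ physical variables. The memory of an edge can be limited by the transport between the two sites, or by the mechanism linking the two variables. These are two separate pieces of prior knowledge, with different time scales. In multi-task learning a third factor relates the tasks and brings time scales of its own.

\section{Problem Formulation}\label{s:problem}

Given $N$ samples, model \eqref{model} is a linear regression $\mathrm y^+=\Phi\theta+\nu^+$. Here $\theta$ stacks the impulse responses, and $\Phi$ has finitely many rows and bounded entries (past data, set to zero where unavailable). Under a zero-mean Gaussian prior with kernel $K$, the kernel-based estimate is
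\begin{equation}\label{est}
\hat\theta(K)=K\Phi^\top(\Phi K\Phi^\top+\Sigma\otimes I_N)^{-1}\mathrm y^+ .
\end{equation}
The task is to choose $K$. We discuss only $G$. The proofs in Section~\ref{s:me} use only the integers $n_{ea}$, so they also apply to $G$ and $F$ jointly, and make them independent.

Each label $a$ has a \emph{budget} $c_a\ge0$ and a strictly positive definite kernel $P_a$ such that
\begin{equation}\label{dsri}
\sum_{t\ge1}[P_a]_{t,t}^{1/2}<\infty .
\end{equation}
This is weaker than the exponential decay required in \citet{zorzi}. Let $\check g_e\in\Rs^T$ contain the first $T$ coefficients of $g_e$.

\begin{prob}\label{pb}
Maximize the differential entropy of $(\check g_e)_{e\in\Ec}$ over all densities satisfying
\begin{equation}\label{con}
\frac1T\sum_{e\in\Ec}n_{ea}\,\Es\big[\check g_e^\top P_{a,T}^{-1}\check g_e\big]\le c_a,\qquad a\in\Ac,
\end{equation}
and find the limit of the solution as $T\to\infty$.
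\end{prob}

For an ordinary network with $d=2$ and $P_a=P$, these are the constraints of \citet{zorzi} with bounds $Tc_a$. The factor $T$ is needed already in that case, since with fixed bounds the variances tend to zero.

A zero budget $c_a$ forces $g_e=0$ whenever $a\in e$. We delete such labels and edges and compute the entropy of the remaining ones. The remaining edge set is again a product, which we assume nonempty. Thus from now on all budgets are positive.

\section{Maximum entropy priors}\label{s:me}

\subsection{Finite horizon}

The Gaussian form below follows from the standard maximum entropy argument \citep{ct}, as in \citet{prando} and \citet{zorzi}. What we need in addition are bounds that do not depend on $T$.

\begin{prop}\label{fin}
For each $T$, Problem~\ref{pb} has a unique solution $\pp^{(T)}$. Under it the $\check g_e$ are independent zero-mean Gaussian vectors with covariances
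\begin{equation}\label{KT}
K_e^{(T)}=\Big(\sum_a n_{ea}\,\mu_a^{(T)}P_{a,T}^{-1}\Big)^{-1},
\end{equation}
where $\mu^{(T)}$ is a minimizer over $\mu\ge0$ of
\begin{equation}\label{dual}
Tc^\top\mu-\sum_e\log\det\Big(\sum_an_{ea}\mu_aP_{a,T}^{-1}\Big).
\end{equation}
Moreover,
\begin{equation}\label{bounds}
c^\top\mu^{(T)}=|\Ec|,\qquad [K_e^{(T)}]_{t,t}\le\max_{a\in e}\,c_a[P_a]_{t,t}.
\end{equation}
\end{prop}

\begin{proof}
We omit the superscript $(T)$. For matrices $K_e\ge0$ put $x_{ea}=n_{ea}\tr(P_{a,T}^{-1}K_e)/T$. The inequalities $\sum_ex_{ea}\le c_a$ define a compact set, which contains positive definite tuples. Hence $\prod_e\det K_e$ attains its maximum on this set at a positive definite tuple. The constraints are affine, so the Karush--Kuhn--Tucker conditions for $\sum_e\log\det K_e$ give a vector $\mu\ge0$ satisfying \eqref{KT} and
\begin{equation}\label{kkt}
\sum_ex_{ea}\le c_a,\qquad \mu_a\sum_ex_{ea}=\mu_ac_a,\qquad \sum_a\mu_ax_{ea}=1 .
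\end{equation}
The last identity is $\tr(K_e^{-1}K_e)=T$. The first two are the optimality conditions for the convex function \eqref{dual}.

Let $\pp$ be the corresponding Gaussian density and let $\qq$ be any feasible density. Up to an additive constant, $-\Es_{\qq}[\log\pp]$ is the sum of the left sides of \eqref{con} weighted by $T\mu_a/2$. By \eqref{kkt}, it is at most $-\Es_{\pp}[\log\pp]=\HH(\pp)$. So $\HH(\pp)-\HH(\qq)$ is at least the Kullback--Leibler divergence of $\qq$ from $\pp$. This proves optimality and uniqueness.

Summing the identities in \eqref{kkt} gives $c^\top\mu=|\Ec|$. Since $x_{ea}\le c_a$, they also give $\sum_{a\in e}\mu_ac_a\ge1$. By Cauchy--Schwarz, $\xi^\top P_{a,T}^{-1}\xi\ge\xi_t^2/[P_a]_{t,t}$ for all $\xi\in\Rs^T$. Therefore
\[
\xi^\top K_e^{-1}\xi\ \ge\ \xi_t^2\sum_{a\in e}\frac{\mu_ac_a}{c_a[P_a]_{t,t}}\ \ge\ \frac{\xi_t^2}{\max_{a\in e}c_a[P_a]_{t,t}} .
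\]
Taking for $\xi$ the $t$-th column of $K_e$ completes the proof.
\end{proof}

\begin{rem}
Deleting the labels with zero budget agrees with the extension by continuity used in \citet{zorzi}. Fix $T$ and let positive budgets tend to a vector with some zero entries. By \eqref{bounds}, the covariances of the deleted edges tend to zero. For any $\epsilon\in(0,1)$, it is thus eventually feasible to replace the other covariances by $1-\epsilon$ times the solution of the reduced problem. Hence every cluster point is feasible and optimal for the reduced problem, and equals its unique solution.
\end{rem}

\subsection{Infinite horizon}

Some regularity is necessary for \eqref{KT} to converge; see Proposition~\ref{sharp}.

\begin{assump}\label{A}
The kernels satisfy \eqref{dsri} and $P_a=LW_aS_aW_aL^\top$, where:
\begin{itemize}
\item $L$ is a lower triangular matrix with nonzero diagonal entries, the same for all labels;
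\item $W_a=\diag(w_a(t)^{1/2})$, with \emph{envelope} $w_a(t)=t^{\alpha_a}\ee^{-\beta_at}$ and $\alpha_a,\beta_a\in\Rs$;
\item $[S_a]_{t,s}=k_a(t-s)+[C_a]_{t,s}$, where $C_a$ is symmetric and trace class, $k_a$ is real and even, $\sum_j|j|\,|k_a(j)|<\infty$, and $\phi_a(\omega):=\sum_jk_a(j)\ee^{\ii j\omega}>0$ for all $\omega$;
\item $S_a\ge\epsilon I$ on $\ell_2(\Ns)$ for some $\epsilon>0$.
\end{itemize}
\end{assump}

With $L=I$ and $C_a=0$ these are modulated stationary kernels of the type studied in \citet{chen} and \citet{zc18}. Section~\ref{s:ex} checks the assumption for the standard kernels. It also holds when all $P_a$ equal an arbitrary $P$ satisfying \eqref{dsri}: take for $L$ the Cholesky factor of $P$, with $w_a\equiv1$ and $S_a=I$.

Two envelopes either coincide or have a ratio tending to $0$ or $\infty$. Let $w_e$ be the fastest decaying envelope among the labels of $e$, with rate $\beta_e$ and matrix $W_e$. The labels in
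\[
D(e)=\{a\in e: w_a=w_e\}
\]
are called \emph{dominant} for $e$. For $a\in e$ put $v_{ea}=w_e/w_a$ and $V_{ea}=\diag(v_{ea}(t)^{1/2})$. Then $v_{ea}\equiv1$ if $a$ is dominant, and $v_{ea}(t)\to0$ otherwise. Define the bounded operator on $\ell_2(\Ns)$
\[
M_e(\mu)=\sum_{a\in e}n_{ea}\mu_aV_{ea}S_a^{-1}V_{ea}.
\]
It has a bounded inverse when $\mu$ belongs to
$\Mc=\{\mu\ge0:\sum_{a\in D(e)}\mu_a>0\text{ for all }e\}$.
On $\Mc$ define the convex function
\begin{equation}\label{J}
J(\mu)=c^\top\mu-\sum_{e\in\Ec}\int\log\Big(\sum_{a\in D(e)}\frac{n_{ea}\mu_a}{\phi_a}\Big).
\end{equation}
We call a process $(g_e)_{e\in\Ec}$ \emph{admissible} if its truncations have densities and, for each $a$, the upper limit as $T\to\infty$ of the left side of \eqref{con} is at most $c_a$.

\begin{thm}\label{main}
Let Assumption~\ref{A} hold. For every choice of the budgets there is a minimizer $\mu^\star$ of $J$ on $\Mc$ with the following properties. Put
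\begin{equation}\label{K}
K_e=LW_eM_e(\mu^\star)^{-1}W_eL^\top,
\end{equation}
and let $\pp^\star$ be the law under which the $g_e$ are independent zero-mean Gaussian processes with kernels $K_e$.
\begin{enumerate}
\item[(i)] For every $e$, $\sum_{t,s}\big|[K_e^{(T)}-K_e]_{t,s}\big|\to0$. The priors $\pp^{(T)}$ converge weakly to $\pp^\star$ on $\ell_1(\Ns)^{\Ec}$, and the estimates \eqref{est} converge in $\ell_1$ to the estimate under $\pp^\star$.
\item[(ii)] Under $\pp^\star$, almost surely $G$ is BIBO stable and has support $E_1\otimes\cdots\otimes E_d$, where the ones are the labels with positive budget. Moreover,
\[
\Hc_{K_e}=\bigcap_{a\in e}\Hc_{P_a},\qquad
\|g\|^2_{K_e^{-1}}=\sum_{a\in e}n_{ea}\mu_a^\star\|g\|_{P_a^{-1}}^2 .
\]
\item[(iii)] The law $\pp^\star$ is admissible and has maximal entropy rate: for every admissible law $\qq$, the marginals on the first $T$ lags satisfy
\[
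\limsup_{T\to\infty}\frac{\HH(\qq_T)-\HH(\pp_T^\star)}{T}\le0 .
\]
\end{enumerate}
\end{thm}

The proof needs a second-order Szeg\H o formula for matrices whose diagonals have bounded variation. For a complex sequence $x$ put $\|x\|_V=\sup_t|x(t)|+\sum_t|x(t+1)-x(t)|$. Let $\Bc$ be the commutative Banach algebra of functions
\[
f(t,\omega)=\sum_{k\in\Zs}f_k(t)\ee^{\ii k\omega},\qquad
\|f\|_\Bc:=\sum_k(1+|k|)\|f_k\|_V<\infty .
\]
Let $\Op_T(f)$ be the $T\times T$ matrix with $(t,s)$ entry $f_{t-s}(t)$. Then $\|\Op_T(f)\|\le\|f\|_\Bc$ and $\tr\Op_T(f)=\sum_{t\le T}\int f(t,\cdot)$.

A sequence of $T\times T$ matrices is a \emph{corner sequence} if, for all large $T$, it has one fixed matrix in the upper left corner, another in the lower right corner, and zeros elsewhere. Let $\Nc$ be the closure of the corner sequences in the norm $\sup_T\|\cdot\|_*$. Finally, let $\Fc$ be the Banach space of pairs $(X,f)$, with $X=(X^{(T)})_T$ and $f\in\Bc$, such that $(X^{(T)}-\Op_T(f))_T\in\Nc$. Its norm is
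\[
\|(X,f)\|_\Fc=2\|f\|_\Bc+\sup_T\|X^{(T)}-\Op_T(f)\|_* .
\]

\begin{lem}\label{sz}
The space $\Fc$ is a Banach algebra under componentwise multiplication. Let $\mu\mapsto(X_\mu,f_\mu)$ be a continuous map from a compact set into $\Fc$. Suppose that the $X_\mu^{(T)}$ are real symmetric, and that $\kappa^{-1}I\le X^{(T)}_\mu\le\kappa I$ and $\kappa^{-1}\le f_\mu\le\kappa$ for a constant $\kappa$. Then $(X_\mu^{-1},1/f_\mu)\in\Fc$, and
\[
\log\det X_\mu^{(T)}-\sum_{t=1}^T\int\log f_\mu(t,\cdot)
\]
converges as $T\to\infty$, uniformly in $\mu$.
\end{lem}

\begin{proof}
Sequences in $\Nc$ have convergent traces. The space $\Nc$ is closed under products, and under multiplication on either side by $(\Op_T(f))_T$. By density it is enough to check these facts for corner sequences and monomials $f=x(t)\ee^{\ii k\omega}$, and there they hold because $x(t)$ has a limit.

Take monomials $f=x(t)\ee^{\ii k\omega}$ and $h=y(t)\ee^{\ii l\omega}$. The matrix $\Op_T(f)\Op_T(h)-\Op_T(fh)$ is supported on the positions $(t,t-k-l)$. Its entry there is $x(t)[y(t-k)-y(t)]$ if $1\le t-k\le T$, and $-x(t)y(t)$ otherwise. Entries of the first kind do not depend on $T$ and are absolutely summable. Entries of the second kind lie either in the first $|k|$ rows, where they are fixed, or in the last $|k|$ rows, where they converge. So the sequence belongs to $\Nc$. The sum of the absolute values of the entries is at most $|k|\sup_t|x(t)|\,\|y\|_V$. By bilinearity, for all $f,h\in\Bc$ the difference belongs to $\Nc$ and
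\begin{equation}\label{defect}
\|\Op_T(f)\Op_T(h)-\Op_T(fh)\|_*\le\|f\|_\Bc\|h\|_\Bc .
\end{equation}
It follows that $\Fc$ is an algebra and that its norm is submultiplicative.

The Banach algebra $\Bc$ is generated by $\ee^{\pm\ii\omega}$ and the indicator functions of the points of $\Ns$. A character sends $\ee^{\ii\omega}$ to a number $z$ with $|z|^k\le1+|k|$ for all $k\in\Zs$, so $|z|=1$. It sends at most one indicator to $1$ and the others to $0$. It is therefore evaluation at some $(t,\omega)$ with $t\in\Ns\cup\{\infty\}$. By Gelfand's theorem, the spectral radius of $h\in\Bc$ is $\sup|h|$.

Fix $\mu$, put $(Y,h)=(I-X_\mu/\kappa,\,1-f_\mu/\kappa)$, and choose $r$ with $1-\kappa^{-2}<r<1$. Then $\|Y^{(T)}\|\le r$ and $\|h^j\|_\Bc=O(r^j)$. Omitting $T$, we have
\[
Y^n-\Op(h^n)=\sum_{j=0}^{n-1}Y^{n-1-j}\big[Y\Op(h^j)-\Op(h^{j+1})\big].
\]
By \eqref{defect}, the bracket has trace norm at most $\|(Y,h)\|_\Fc\|h^j\|_\Bc$. Hence $\|(Y,h)^n\|_\Fc=O(nr^n)$, and the series
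\[
(X_\mu^{-1},1/f_\mu)=\frac1\kappa\sum_{n\ge0}(Y,h)^n,\qquad
(\log X_\mu,\log f_\mu)=(\log\kappa)(I,1)-\sum_{n\ge1}\frac{(Y,h)^n}{n}
\]
converge in $\Fc$. Some power of $(Y,h)$ has norm less than $1/2$, and this persists for nearby $\mu$. So the series converge locally uniformly, and the pairs $(\log X_\mu,\log f_\mu)$ form a compact subset of $\Fc$.

The functionals $(X,f)\mapsto\tr(X^{(T)}-\Op_T(f))$ have norm at most one and converge pointwise on $\Fc$. They therefore converge uniformly on that compact set, which is the claim.
\end{proof}

We also use the following known result. Let $\Rs_{\mathrm{an},\exp}$ be the ordered field of real numbers together with the exponential function and the restrictions to compact boxes of functions analytic near those boxes. This structure is o-minimal \citep{vddm}. Consequently every function $[1,\infty)\to\Rs$ definable in it is eventually monotone \citep[Chapter~3]{vdd}, and has a limit in $[-\infty,\infty]$.

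\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\kappa$ with $\kappa^{-1}I\le S_a\le\kappa I$ and $\kappa^{-1}\le\phi_a\le\kappa$ for all $a$. For $\mu\in\Rs^\Ac$ put
\[
M_e^{(T)}(\mu)=\sum_{a\in e}n_{ea}\mu_aV_{ea,T}S_{a,T}^{-1}V_{ea,T}.
\]
This is linear in $\mu$, and $\|M_e^{(T)}(\mu)\|\le C|\mu|$ with $C$ independent of $T$. Since $L$ is lower triangular, $P_{a,T}=L_TW_{a,T}S_{a,T}W_{a,T}L_T^\top$. Hence
\begin{equation}\label{KM}
K_e^{(T)}=L_TW_{e,T}\,M_e^{(T)}(\mu^{(T)})^{-1}\,W_{e,T}L_T^\top,
\end{equation}
and \eqref{dual} differs by a term independent of $\mu$ from
\[
J^{(T)}(\mu)=Tc^\top\mu-\sum_e\log\det M_e^{(T)}(\mu).
\]

\emph{Step 1: the multipliers stay in a compact subset of $\Mc$.}
They are bounded by \eqref{bounds}. Let $a\in D(e)$ and $M=M_e^{(T)}(\mu^{(T)})$. Then
\[
Tc_a\ge\tr(P_{a,T}^{-1}K_e^{(T)})=\tr(S_{a,T}^{-1}M^{-1})\ge\frac{T^2}{\kappa\tr M}.
\]
Since $v_{eb}(t)\to0$ for nondominant $b$, we also have $\tr M\le\kappa T\sum_{b\in D(e)}n_{eb}\mu_b^{(T)}+o(T)$. Thus, for every small enough $\delta>0$ and all large $T$, $\mu^{(T)}$ lies in the polytope
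\[
\Uc=\Big\{\mu\in[0,1/\delta]^\Ac:\ \sum_{a\in D(e)}\mu_a\ge\delta\ \text{ for all }e\Big\}.
\]
On $\Uc$ we have $\bar\kappa^{-1}I\le M_e^{(T)}(\mu)\le\bar\kappa I$, with $\bar\kappa$ independent of $T$.

\emph{Step 2: expansion of the dual function.}
The leading blocks of a trace class operator form a sequence in $\Nc$, because finitely supported matrices are dense in the trace class. So $((S_{a,T})_T,\phi_a)\in\Fc$, and by Lemma~\ref{sz} its inverse is in $\Fc$ too. The sequence $v_{ea}^{1/2}$ is bounded and eventually monotone, so it lies in $\Bc$, and $V_{ea,T}=\Op_T(v_{ea}^{1/2})$. Hence the sequence $M_e^{(T)}(\mu)$, paired with $\sum_{a\in e}n_{ea}\mu_av_{ea}(t)/\phi_a(\omega)$, is an element of $\Fc$ that depends linearly on $\mu$.

Let $v(t)$ be the vector of the nondominant ratios $v_{ea}(t)$, and define
\[
\Psi(\mu,v)=\sum_e\int\log\Big(\sum_{a\in D(e)}\frac{n_{ea}\mu_a}{\phi_a}
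+\sum_{a\in e,\ a\notin D(e)}\frac{n_{ea}\mu_av_{ea}}{\phi_a}\Big).
\]
By Lemma~\ref{sz}, $J^{(T)}(\mu)-Tc^\top\mu+\sum_{t\le T}\Psi(\mu,v(t))$ converges uniformly on $\Uc$.

The function $\Psi$ is holomorphic in a complex neighborhood of $\Uc\times\{0\}$, since the arguments of the logarithms have real parts bounded away from zero there. Choose $\eta>0$ with $|v(t)|=O(t^{-\eta})$, and an integer $n$ with $(n+1)\eta>1$. Taylor's formula in $v$ gives, uniformly on $\Uc$,
\[
\Psi(\mu,v(t))=\sum_{k}\Psi_k(\mu)\,v(t)^k+O(t^{-(n+1)\eta}).
\]
The sum is over multi-indices of degree at most $n$, and the $\Psi_k$ are analytic near $\Uc$. The remainder is summable in $t$. Each nonconstant monomial $v(t)^k$ is either summable or equal to $t^{-\gamma}$ with $0<\gamma\le1$. In the latter case its partial sums differ by a convergent sequence from $T^{1-\gamma}/(1-\gamma)$, or from $\log T$ if $\gamma=1$. Since $J=c^\top\mu-\Psi_0$, we obtain
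\begin{equation}\label{exp}
J^{(T)}(\mu)=\bar J(T,\mu)+R^{(T)}(\mu),\qquad
\bar J(T,\mu)=TJ(\mu)+\sum_{i=1}^mh_i(T)J_i(\mu).
\end{equation}
Here each $h_i(T)$ is $\log T$ or a power of $T$ with exponent in $(0,1)$, each $J_i$ is analytic near $\Uc$, and $R^{(T)}$ converges uniformly on $\Uc$ to a continuous function $R$.

In particular $J^{(T)}/T\to J$ uniformly on $\Uc$, so every cluster point of $\mu^{(T)}$ minimizes $J$ on $\Uc$. Since $\delta$ can be arbitrarily small, it minimizes $J$ on $\Mc$.

\emph{Step 3: two auxiliary facts.}
First, let $X^{(T)}$ be uniformly bounded $T\times T$ matrices with $X^{(T)}\ge\epsilon I_T$, converging strongly to an operator $X$. Then $X\ge\epsilon I$ and $(X^{(T)})^{-1}\to X^{-1}$ strongly. Indeed, if $\Pi_T$ is the projection on the first $T$ coordinates, then
\[
(X^{(T)})^{-1}Xx-\Pi_Tx=(X^{(T)})^{-1}(X-X^{(T)})x\to0,\qquad x\in\ell_2(\Ns).
\]
Applying this to $S_{a,T}$ shows that $M_e^{(T)}(\mu)\to M_e(\mu)$ strongly for every $\mu\in\Rs^\Ac$.

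Second, for $\mu\in\Uc$, every $e$ and all large $T$,
\begin{equation}\label{growth}
J^{(T)}(\mu)-J^{(T)}(\mu^{(T)})\ge\frac1{2\bar\kappa^2}\big\|M_e^{(T)}(\mu-\mu^{(T)})\big\|^2 .
\end{equation}
To see this, restrict $J^{(T)}$ to the segment from $\mu^{(T)}$ to $\mu$. Its initial derivative is nonnegative. Each edge contributes $\tr(M^{-1}ZM^{-1}Z)\ge\bar\kappa^{-2}\|Z\|^2$ to the second derivative, where $M$ is the current value of $M_e^{(T)}$ and $Z=M_e^{(T)}(\mu-\mu^{(T)})$.

\emph{Step 4: all cluster points give the same operators.}
Let $\mu'$ and $\mu''$ be cluster points of $\mu^{(T)}$. For $\rho>0$, let $B'$ and $B''$ be the intersections of $\Uc$ with the closed cubes of radius $\rho$ centered at them. Let $\zeta(\rho)$ be the modulus of continuity of $R$. Put
\[
\Delta(T)=\min_{B''}J^{(T)}-\min_{B'}J^{(T)},\qquad
\bar\Delta(T)=\min_{B''}\bar J(T,\cdot)-\min_{B'}\bar J(T,\cdot)+R(\mu'')-R(\mu').
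\]
By \eqref{exp}, $|\Delta(T)-\bar\Delta(T)|\le2\zeta(\rho)+o(1)$.

Regard $T$ as a real variable in $\bar J$. Powers and logarithms are definable in $\Rs_{\mathrm{an},\exp}$. So are the restrictions of $J$ and $J_i$ to $\Uc$, because $\Uc$ is covered by finitely many boxes near which they are analytic. Minimization over a polytope preserves definability. Hence $\bar\Delta$ is definable and has a limit in $[-\infty,\infty]$.

Along a subsequence with $\mu^{(T)}\to\mu''$ we eventually have $\Delta(T)\le0$. So the limit of $\bar\Delta$ is at most $2\zeta(\rho)$, and $\limsup_T\Delta(T)\le4\zeta(\rho)$ along the \emph{whole} sequence.

Now take a subsequence with $\mu^{(T)}\to\mu'$. Along it, eventually $\min_{B'}J^{(T)}=J^{(T)}(\mu^{(T)})$. Hence there are points $\tilde\mu^{(T)}\in B''$ with
\[
J^{(T)}(\tilde\mu^{(T)})-J^{(T)}(\mu^{(T)})\le4\zeta(\rho)+o(1).
\]
By \eqref{growth} and strong convergence,
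\[
\|M_e(\mu''-\mu')\|\le\liminf_T\|M_e^{(T)}(\mu''-\mu')\|\le C\rho+\bar\kappa\sqrt{8\zeta(\rho)} .
\]
Letting $\rho\to0$ gives $M_e(\mu')=M_e(\mu'')$.

\emph{Step 5: proof of (i) and (ii).}
Let $\mu^\star$ be any cluster point. By Steps 3 and 4, $M_e^{(T)}(\mu^{(T)})\to M_e(\mu^\star)$ strongly, and so do the inverses. Each row of $L$ has finitely many nonzero entries, so \eqref{KM} gives $K_e^{(T)}\to K_e$ entrywise.

Put $b(t)=\max_a(c_a[P_a]_{t,t})^{1/2}$, which is summable by \eqref{dsri}. By \eqref{bounds}, the $(t,s)$ entries of $K_e^{(T)}$ and $K_e$ are bounded in modulus by $b(t)b(s)$. Dominated convergence gives the first claim in (i). The estimates then converge because $\Phi$ has finitely many rows and bounded entries. Under all the priors,
\[
\Es\sum_{t>n}|g_e(t)|\le\sum_{t>n}b(t).
\]
This gives almost sure stability and, together with the convergence of the finite-dimensional marginals, weak convergence on $\ell_1(\Ns)^\Ec$. Since $K_e$ is strictly positive definite, $g_e\ne0$ almost surely for each edge that was not deleted. This proves the claim on the support.

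If $B$ is lower triangular with nonzero diagonal entries and $X\ge\epsilon I$ is bounded, the space of the kernel $BXB^\top$ is $B\ell_2(\Ns)$, and $Bx$ has squared norm $x^\top X^{-1}x$. Apply this to $K_e$ and $P_a$. Since $LW_ex=LW_a(V_{ea}x)$, and $W_a=W_e$ for dominant $a$, the rest of (ii) follows.

\emph{Step 6: proof of (iii).}
We first show that $\pp^\star$ is admissible and that $\HH(\pp_T^\star)=\HH(\pp^{(T)})+o(T)$. It suffices to work along a subsequence on which $\mu^{(T)}$ converges, say to $\mu$. Write $M=M_e(\mu)=M_e(\mu^\star)$ and $M^{(T)}=M_e^{(T)}(\mu)$. The formula $x^\top X^{-1}x=\sup_y(2x^\top y-y^\top Xy)$ gives first $S_a^{-1}\ge S_{a,T}^{-1}$, hence $M\ge M^{(T)}$, and then
\begin{equation}\label{sand}
M_T^{-1}\le(M^{-1})_T\le(M^{(T)})^{-1}.
\end{equation}
Moreover,
\[
(S_a^{-1})_T-S_{a,T}^{-1}=-S_{a,T}^{-1}\,\Pi_TS_a(I-\Pi_T)\,S_a^{-1}\Pi_T,
\]
and $\|\Pi_TS_a(I-\Pi_T)\|_*\le\sum_j|j|\,|k_a(j)|+\|C_a\|_*$. Therefore
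\[
0\le\log\det M_T-\log\det M^{(T)}\le\bar\kappa\tr(M_T-M^{(T)})=O(1).
\]
Finally, $M^{(T)}$ lies between the matrices $(1\pm o(1))M_e^{(T)}(\mu^{(T)})$. Combining these facts with \eqref{KM} and \eqref{sand}, we get
\[
K_{e,T}\le(1+o(1))K_e^{(T)},\qquad \log\det K_{e,T}=\log\det K_e^{(T)}+o(T).
\]
This proves both claims.

If $\qq$ is admissible and $\epsilon>0$, the truncated process divided by $\sqrt{1+\epsilon}$ satisfies \eqref{con} for large $T$. Hence $\HH(\qq_T)\le\HH(\pp^{(T)})+\frac12|\Ec|T\log(1+\epsilon)$, and (iii) follows.
\end{proof}

\section{Hyperparameters}\label{s:hyper}

Like \eqref{zk}, the kernel \eqref{K} has one scale hyperparameter per label, rather than one per edge. These can be tuned by marginal likelihood as in \citet{zorzi}. Here we determine how they depend on the budgets.

\begin{prop}\label{closed}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $c$, the function $J$ has a unique minimizer.
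\item[(ii)] Suppose that each edge has a single dominant label, and let $N_a$ be the number of edges for which $a$ is dominant. Then for every $c$,
\begin{equation}\label{count}
\mu_a^\star=N_a/c_a .
\end{equation}
If the rates $\beta_a$ are all distinct, then $\mu_a^{(T)}=N_a/c_a+O(1/T)$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $c\mapsto\min_\Mc J$ is finite and concave on the positive orthant, and each minimizer is a supergradient of it. A concave function is differentiable almost everywhere, which gives (i).

In (ii), $J$ equals $\sum_a(c_a\mu_a-N_a\log\mu_a)$ up to a constant, where the logarithm is omitted if $N_a=0$. This gives \eqref{count}. If the rates are distinct and $b\in e$ is not dominant, then $v_{eb}$ is summable. For large $T$, the quantities in \eqref{kkt} thus satisfy
\[
x_{eb}\le n_{eb}\,\kappa\bar\kappa\,\frac1T\sum_{t\le T}v_{eb}(t)=O(1/T).
\]
By the last identity in \eqref{kkt}, $\mu^{(T)}_ax_{ea}=1+O(1/T)$ for the dominant label $a$ of $e$. Summing over $e$ and using the second identity gives $c_a\mu_a^{(T)}=N_a+O(1/T)$.
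\end{proof}

With distinct rates, for a label $a\in\Ac_r$ of an ordinary network,
\[
N_a=\prod_{j\ne r}\big|\{b\in\Ac_j:\beta_b<\beta_a\}\big| .
\]
In a hierarchical network, the label with the $i$-th smallest rate has $N_a=i^d-(i-1)^d$. Thus the limiting hyperparameters depend on the kernels only through the \emph{order} of their decay rates.

At the other extreme all the kernels coincide. We then recover Theorem~5 of \citet{zorzi}, for any number of factors, together with a water-filling rule for the binding constraints.

\begin{prop}\label{water}
Let $P_a=P$ for all $a$. There are $\lambda_a>0$ such that, for all $T$,
\[
K_e^{(T)}=z_eP_T,\qquad z_e=\big(\lambda_{e_1}^{-1}+\dots+\lambda_{e_d}^{-1}\big)^{-1}.
\]
In an ordinary network, the left side of \eqref{con} for $a\in\Ac_r$ equals $\min\{c_a,\tau_r\}$, where $\tau_r\in(0,\infty]$ is any solution of
\[
\sum_{a\in\Ac_r}\min\{c_a,\tau_r\}=\min_j\sum_{a\in\Ac_j}c_a .
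\]
In particular, all constraints are binding if and only if all factors have the same total budget.
\end{prop}

\begin{proof}
After division by $T$, the function \eqref{dual} depends on $T$ only through an additive constant. So one vector $\mu$ serves for all $T$, and $z_e=1/\sum_r\mu_{e_r}$. In a hierarchical network the edge $(a,\dots,a)$ shows that $\mu_a>0$, and we take $\lambda_a=1/\mu_a$. In an ordinary network put $m_r=\min_{a\in\Ac_r}\mu_a$. Then $\sum_rm_r>0$, and we take $\lambda_a^{-1}=\mu_a-m_r+d^{-1}\sum_jm_j$ for $a\in\Ac_r$.

In the ordinary case, the left side of \eqref{con} for $a\in\Ac_r$ is $\chi_r(\mu_a)$, where
\[
\chi_r(s)=\sum_{(e_j)_{j\ne r}}\Big(s+\sum_{j\ne r}\mu_{e_j}\Big)^{-1}
\]
is strictly decreasing. Put $\tau_r=\chi_r(0)$. By \eqref{kkt}, either $\mu_a>0$ and $\chi_r(\mu_a)=c_a<\tau_r$, or $\mu_a=0$ and $\tau_r\le c_a$. In both cases $\chi_r(\mu_a)=\min\{c_a,\tau_r\}$. The sum of these values over $\Ac_r$ is $\sum_ez_e$ for every $r$. This sum is at most the total budget of each factor, and it equals that of any factor with $m_r>0$. Finally, by monotonicity all solutions $\tau_r$ of the displayed equation give the same values $\min\{c_a,\tau_r\}$.
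\end{proof}

For $d=2$ the ordinary case is \eqref{zk}. The hierarchical case gives a maximum entropy derivation of the hierarchical kernel that \citet{zorzi} proposed by analogy.

When the rates differ, no choice of a shared kernel comes close to the maximum entropy, even if it depends on $T$ and the edges are allowed to be correlated.

\begin{prop}\label{loss}
Let Assumption~\ref{A} hold, and suppose that $\beta_e\ne\beta_{e'}$ for two edges. Every density $\qq$ that satisfies \eqref{con} and has a covariance of the form $X\otimes Q$, with $X\in\Rs^{\Ec\times\Ec}$ and $Q\in\Rs^{T\times T}$, obeys
\[
\HH(\pp^{(T)})-\HH(\qq)\ge\frac{|\beta_e-\beta_{e'}|}{8}\,T^2-O(T\log T),
\]
uniformly in $\qq$.
\end{prop}

\begin{proof}
For each edge $j$, let $\sigma_j(t)$ be the variance of the $t$-th entry of $W_{j,T}^{-1}L_T^{-1}\check g_j$ under $\qq$. The constraint of a dominant label gives $\sigma_j(t)\le CT$ for a constant $C$. Under $\pp^{(T)}$ these transformed vectors have joint entropy $O(T)$, by \eqref{KM} and Step 1 above. Entropy differences are invariant under invertible linear maps. Subadditivity and the scalar Gaussian bound therefore give
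\[
\HH(\qq)-\HH(\pp^{(T)})\le\frac12\sum_{j\in\Ec}\sum_{t\le T}\log\sigma_j(t)+O(T).
\]
The covariances of $\check g_e$ and $\check g_{e'}$ are proportional, so $\sigma_{e'}(t)/\sigma_e(t)=x\,w_e(t)/w_{e'}(t)$ for some $x>0$. Hence
\[
\log\sigma_e(t)+\log\sigma_{e'}(t)\le2\log(CT)-\big|\log x-(\beta_e-\beta_{e'})t\big|+O(\log T).
\]
The claim follows from $\min_{s\in\Rs}\sum_{t\le T}|t-s|=\lfloor T^2/4\rfloor$.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Standard kernels}

Take $L=I$. The DC kernel $\ee^{-\beta(t+s)/2}\rho^{|t-s|}$, with $\beta>0$ and $|\rho|<1$, has envelope $\ee^{-\beta t}$ and
\[
\phi(\omega)=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}>0 .
\]
The TC and diagonal kernels are special cases. The modulated stable spline kernel used in \citet{zorzi} has envelope $\ee^{-3\beta t}$ and, with $b=\beta/2$,
\[
k(j)=\Big(\tfrac12\ee^{-b|j|}-\tfrac16\ee^{-3b|j|}\Big)\cos(\omega_0j).
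\]
The function in parentheses has Fourier transform $8b^3/[(b^2+\omega^2)(9b^2+\omega^2)]$ on the real line. Sampling periodizes this positive function, and the cosine averages two translates of it, so $\phi>0$.

Finite positive combinations of these kernels also satisfy Assumption~\ref{A}. The slowest terms give the envelope and $\phi_a$. The others give a positive semidefinite $C_a$ with absolutely summable entries. Different labels may use different kernels from this list, with arbitrary parameters.

\subsection{The role of the horizon}

\emph{The solutions are inconsistent.} Take one edge with two labels, $P_1=\diag(2^{-t})$, $P_2=\diag(4^{-t})$, $c_1=1$ and $c_2=4$. For $T=1$ the variance of the first coefficient is $\min\{1/2,1\}=1/2$. By \eqref{count} the limiting kernel is $4P_2$, under which that variance is $1$.

\medskip
\emph{Minimizers of $J$ can give different priors.} Let $\Ac_1=\{a,a'\}$ and $\Ac_2=\{b,b'\}$, with unit budgets, $P_a=P_b=\diag(2^{-t})$ and $P_{a'}=P_{b'}=\diag(4^{-t})$. The minimizers of $J$ are the vectors $\mu\ge0$ with $\mu_a+\mu_b=1$ and $\mu_{a'}=\mu_{b'}=3/2$. The edge $(a,b')$ has variances $(\mu_a2^t+\frac32\,4^t)^{-1}$, which depend on the minimizer. So the first-order limit alone cannot prove convergence. In this example symmetry shows that the limit has $\mu_a^\star=1/2$.

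\medskip
Finally, the trace class condition cannot be replaced by any weaker condition on the singular values of $C_a$.

\begin{prop}\label{sharp}
Let $s_t\in[0,1/2]$ with $\sum_ts_t=\infty$. There is a network with one edge and two labels for which $K^{(T)}$ does not converge entrywise, although Assumption~\ref{A} holds except that $C_2=\diag(\pm s_t)$.
\end{prop}

\begin{proof}
Take unit budgets, $P_1=\diag(2^{-t})$ and $P_2=\diag(2^{-t}(1+\epsilon_t))$ with $\epsilon_t=\pm s_t$. Under the $i$-th constraint alone, the maximum entropy covariance is $P_{i,T}$. It therefore solves Problem~\ref{pb} whenever it satisfies the other constraint. This gives
\[
K^{(T)}=P_{1,T}\ \text{ if }\ \sum_{t\le T}\frac{\epsilon_t}{1+\epsilon_t}\ge0,
\qquad
K^{(T)}=P_{2,T}\ \text{ if }\ \sum_{t\le T}\epsilon_t\le0 .
\]
Choose positive signs until the first sum is positive, then negative signs until the second is negative, and repeat. Each stage ends because $\sum_ts_t=\infty$. Both cases occur infinitely often, and $P_1\ne P_2$.
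\end{proof}

With $s_t=1/(2t)$, the perturbation belongs to every Schatten class of order greater than one.

\section{Conclusions}\label{s:concl}

The maximum entropy theorem for Kronecker networks extends to any number of factors with heterogeneous kernels. The finite-horizon solutions are no longer consistent, but under Assumption~\ref{A} they converge for all budgets to a stable Gaussian prior of maximal entropy rate. Each edge inherits the fastest envelope among its labels, and for distinct rates the hyperparameters are obtained by counting edges. These results concern the construction of the prior. We have not studied the accuracy of the estimator when the hyperparameters are tuned from data.

\begin{thebibliography}{99}\small

\bibitem[B\"ottcher and Silbermann(1999)]{bs}
B\"ottcher, A., and Silbermann, B. (1999). \emph{Introduction to Large Truncated Toeplitz Matrices}. Springer.

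\bibitem[Bourget and McMillen(2015)]{bm}
Bourget, A., and McMillen, T. (2015). A first Szeg\H o's limit theorem for a class of non-Toeplitz matrices. arXiv:1511.06020.

\bibitem[Carli et~al.(2017)]{carli}
Carli, F.~P., Chen, T., and Ljung, L. (2017). Maximum entropy kernels for system identification. \emph{IEEE Transactions on Automatic Control}, 62, 1471--1477.

\bibitem[Chen(2018)]{chen}
Chen, T. (2018). On kernel design for regularized LTI system identification. \emph{Automatica}, 90, 109--122.

\bibitem[Chen et~al.(2012)]{col}
Chen, T., Ohlsson, H., and Ljung, L. (2012). On the estimation of transfer functions, regularizations and Gaussian processes---revisited. \emph{Automatica}, 48, 1525--1535.

\bibitem[Chiuso and Pillonetto(2012)]{cp}
Chiuso, A., and Pillonetto, G. (2012). A Bayesian approach to sparse dynamic network identification. \emph{Automatica}, 48, 1553--1565.

\bibitem[Cover and Thomas(1991)]{ct}
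Cover, T.~M., and Thomas, J.~A. (1991). \emph{Elements of Information Theory}. Wiley.

\bibitem[Ehrhardt(2003)]{ehrhardt}
Ehrhardt, T. (2003). A new algebraic approach to the Szeg\H o--Widom limit theorem. \emph{Acta Mathematica Hungarica}, 99, 233--261.

\bibitem[Everitt et~al.(2018)]{everitt}
Everitt, N., Bottegal, G., and Hjalmarsson, H. (2018). An empirical Bayes approach to identification of modules in dynamic networks. \emph{Automatica}, 91, 144--151.

\bibitem[Gra\~na Drummond and Peterzil(2002)]{gp}
Gra\~na Drummond, L.~M., and Peterzil, Y. (2002). The central path in smooth convex semidefinite programs. \emph{Optimization}, 51, 207--233.

\bibitem[Granger(1969)]{granger}
Granger, C.~W.~J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica}, 37, 424--438.

\bibitem[Halick\'a et~al.(2002)]{hkr}
Halick\'a, M., de Klerk, E., and Roos, C. (2002). On the convergence of the central path in semidefinite optimization. \emph{SIAM Journal on Optimization}, 12, 1090--1099.

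\bibitem[Leskovec et~al.(2010)]{leskovec}
Leskovec, J., Chakrabarti, D., Kleinberg, J., Faloutsos, C., and Ghahramani, Z. (2010). Kronecker graphs: An approach to modeling networks. \emph{Journal of Machine Learning Research}, 11, 985--1042.

\bibitem[Pillonetto and Bisiacco(2026)]{pb}
Pillonetto, G., and Bisiacco, M. (2026). Stability-compatible kernels: beyond Gaussianity for impulse response estimation. arXiv:2611.24272.

\bibitem[Pillonetto and De~Nicolao(2010)]{pdn}
Pillonetto, G., and De Nicolao, G. (2010). A new kernel-based approach for linear system identification. \emph{Automatica}, 46, 81--93.

\bibitem[Prando et~al.(2017)]{prando}
Prando, G., Chiuso, A., and Pillonetto, G. (2017). Maximum entropy vector kernels for MIMO system identification. \emph{Automatica}, 79, 326--339.

\bibitem[van~den Dries(1998)]{vdd}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

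\bibitem[van~den Dries and Miller(1994)]{vddm}
van den Dries, L., and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel Journal of Mathematics}, 85, 19--56.

\bibitem[Widom(1976)]{widom}
Widom, H. (1976). Asymptotic behavior of block Toeplitz matrices and determinants. II. \emph{Advances in Mathematics}, 21, 1--29.

\bibitem[Zorzi(2022)]{zorzi}
Zorzi, M. (2022). Nonparametric identification of Kronecker networks. arXiv:2206.05156.

\bibitem[Zorzi and Chiuso(2017)]{zc17}
Zorzi, M., and Chiuso, A. (2017). Sparse plus low rank network identification: A nonparametric approach. \emph{Automatica}, 76, 355--366.

\bibitem[Zorzi and Chiuso(2018)]{zc18}
Zorzi, M., and Chiuso, A. (2018). The harmonic analysis of kernel functions. \emph{Automatica}, 94, 125--137.

\end{thebibliography}

\end{document}
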